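\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\mis}{\operatorname{mis}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\em Proof}: }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{On the Complexity of Wide Samples in the Boolean Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mH$ be the class of all binary functions on $\{0,1\}^n$. A sample has {\em width} at least $r$ for $h\in\mH$ if $h$ is constant on the Hamming ball of radius $r$ about each of its points. The samples of a given size with this property form the {\em hyperset} of $h$. We determine the growth function $\Gamma(m)$ of the class of hypersets. With $t=n-r$ and $2^t\le m\le 2^n$,
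\[
\log_2\Gamma(m)=\log_2 m+\tfrac14\,2^{t}\log_2\min\{r,\,m/2^t\}+o(2^t\log r)
\]
as $r$ and $t$ tend to infinity in any manner. On the logarithmic scale, the growth follows a quarter of the Sauer--Shelah estimate and saturates at $m=r2^t$. In particular, the number of unions of Hamming balls of radius $r$ is $2^n r^{(1/4+o(1))2^{n-r}}$.
\end{abstract}

\section{Overview}

The width of a binary function $h$ at a point is the radius of the largest ball about that point on which $h$ is constant. It does for binary functions what the margin does for real-valued ones, and hypotheses that are wide on the training sample obey better error bounds \cite{AR}. To measure how much is conveyed by the statement that a sample is wide, Ratsaby \cite{R} introduced the growth function of the class of sets of wide samples. His domain is an interval. There the points of large width form a union of boundedly many intervals, and he deduced an upper bound from the Sauer--Shelah lemma.

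This paper treats the same question for Boolean functions. The points of $\{0,1\}^n$ at which $h$ is positive and has width at least $r$ form the complement of a union of Hamming balls of radius $r$. The problem therefore includes that of counting such unions, with no limit on the number of balls. Two earlier results bear on it. All logarithms are to base $2$.

First, a theorem of Alon, Jin and Sudakov \cite{AJS} shows that the unions have VC-dimension $2^{n-r}$. By the Sauer--Shelah lemma, the logarithm of their number lies between $2^{n-r}$ and $(r+\log e)2^{n-r}$. Second, for $r=1$ the unions correspond to the maximal independent sets of the $(n+1)$-cube. Ilinca and Kahn \cite{IK}, answering a question of Duffus, Frankl and R\"odl, showed that the logarithm of the number of these is asymptotic to $2^{n-1}$. Kahn and Park \cite{KP} found the asymptotics of the number itself. So at radius one the lower estimate is the truth. We know of no earlier result that gives even the order of the logarithm for general $r$.

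We show that for large $r$ neither estimate is the truth, and we find the leading term with its constant. The factor that multiplies the VC-dimension is $\frac14\log r$. We also find how the trace on $m$ points grows to this value.

The lower bound adapts a construction of Erd\H{o}s--Lov\'asz and Tuza, which Nagy and Patk\'os \cite{NP} used to count maximal intersecting families. For the upper bound we first reduce to graphs whose edges are subcubes of dimension $r$, using a version of the algorithm of Kleitman--Winston and Sapozhenko (see \cite{KW} and \cite[Section 3]{KP}). We then bound the number of maximal independent sets of such a graph in terms of the {\em volume} that its edges cover, in place of its number of vertices. The main point is that each coordinate that has to be named, at a price of $\log r$ bits, settles four units of volume. Volumes of subcubes also underlie the binary proof in \cite{AJS}. Branching at an extremal vertex is as in Wood \cite{Wo}, and charging coordinates to the measure of the inputs they decide is suggested by Wellens \cite{We}.

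\section{Introduction}

Let $X=\{0,1\}^n$, with the Hamming distance $d$, and let $\mH$ be the class of all $h:X\to\{-1,+1\}$. Following \cite{R}, put
\[
\omega_h(x)=h(x)\max\{a\in\{0,\dots,n\}: h(z)=h(x)\text{ whenever }d(x,z)\le a\}
\]
and $\omega_S(h)=\min_{x\in S}|\omega_h(x)|$ for a sample $S\subseteq X$. Fix an integer $r$ with $1\le r<n$ and write $t=n-r$. The {\em hyperset} of $h$ consists of the samples $S$ of size $\ell$ with $\omega_S(h)\ge r$, and $\mH'_r$ denotes the class of all hypersets. Each hyperset cuts a collection $\zeta$ of samples into two parts. The {\em growth function} $\Gamma_{\mH'_r}(m)$ is the largest number of dichotomies so obtained on a collection $\zeta$ whose union has $m$ points.

Define the {\em wide regions}
\[
W_\pm(h)=\{x:\pm\omega_h(x)\ge r\},\qquad W(h)=W_+(h)\cup W_-(h).
\]
Thus $W_\pm(h)$ is the set of points at distance more than $r$ from $h^{-1}(\mp1)$. A sample belongs to the hyperset of $h$ exactly when it is contained in $W(h)$.

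Besides K\"onig's matching theorem and the sunflower lemma, we use the following results.

\begin{itemize}
\item {\em Sauer--Shelah} \cite{Sa}. A class of VC-dimension at most $D$ has at most $\sum_{i\le D}\binom mi\le(em/D)^D$ traces on $m\ge D$ points.

\item {\em Alon--Jin--Sudakov} \cite[Theorem 1.5]{AJS}. Let $s\ge1$. If $a_i,b_i\in X$ satisfy $d(a_i,b_i)\ge s$ for all $i$ and $d(a_i,b_j)<s$ for $i\ne j$, then there are at most $2^s$ indices $i$. Replacing centers of balls by their antipodes, we see that the unions of balls of radius $\rho<n$ have VC-dimension at most $2^{n-\rho}$.

\item {\em Kruskal--Katona} (see \cite{Bo}). If a family has at least $\binom{\rho+k}{\rho}$ sets of size $\rho$, then for each $j\le\rho$ at least $\binom{\rho+k}{j}$ sets of size $j$ are contained in its members.

\item {\em Amano} \cite{Am}. A DNF formula with terms of size at most $T$ has average sensitivity at most $T$. Hence at most $T2^{N-1}$ edges of the cube $\{0,1\}^N$ leave a union of subcubes of codimension $T$.
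\end{itemize}

We also note that $\binom{r+s}{j}\le\binom sj(r+1)^j$ for $j\le s$, and so
\begin{equation}\label{ball}
\sum_{j\le s}\binom{r+s}{j}\le(r+2)^s .
\end{equation}

\section{Main result}

\begin{theorem}\label{main}
Let $t=n-r$. As $\min\{r,t\}\to\infty$, uniformly in $1\le\ell\le2^{t-2}$ and $2^t\le m\le 2^n$,
\[
\log\Gamma_{\mH'_r}(m)=\log m+2^{t-2}\log\min\Big\{r,\frac m{2^t}\Big\}+o(2^t\log r).
\]
The same formula holds for the largest number of traces on $m$ points of the sets $W_+(h)$, and of the pairs $(W_+(h),W_-(h))$.
\end{theorem}

\begin{remark}
Take $m=2^n$. The number of hypersets and the number of unions of Hamming balls of radius $r$ both have logarithm
\[
n+\big(\tfrac14+o(1)\big)2^{n-r}\log r .
\]
For $r^c2^t\le m\le r2^t$, with $c>0$ fixed, the formula is asymptotic to a quarter of the Sauer--Shelah estimate $2^t\log(em/2^t)$ for the sets $W_+(h)$.
\end{remark}

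\begin{remark}
The theorem does not give the leading term when $r$ is fixed or when $m=2^tr^{o(1)}$. However, (\ref{lower}) below shows that the logarithm of the number of unions is not asymptotic to the VC-dimension for any fixed $r\ge15$, in contrast with the case $r=1$.
\end{remark}

We set up some notation for the proof. A quantity is {\em negligible} if it is $o(2^t\log r)$. Put $N=n+1$, $T=t+1=N-r$ and $V=\{0,1\}^N$. Points are identified with sets of coordinates, $+$ is symmetric difference, and $\bar x$ is the antipode of $x$. The interval
\[
[x,y]=\{z:d(x,z)+d(z,y)=d(x,y)\}
\]
is a subcube of dimension $d(x,y)$.

Let $\mathbb G$ be the following bipartite graph. Its {\em left} vertices are the points of $V$ of even weight. Its {\em right} vertices are a separate copy of the points whose weight has the parity of $r$. A left vertex and a right vertex are adjacent if their distance is at most $r$. This distance always has the parity of $r$. Hence appending a parity bit identifies each side with $X$, and adjacency then means distance at most $r$ in $X$.

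In a bipartite graph, the left vertices with no neighbor in a given set of right vertices form the left part of a maximal independent set. So $W_\pm(h)$ is the left part of a maximal independent set $I_\pm(h)$ of $\mathbb G$. We write $\mis(G)$ for the number of maximal independent sets of $G$. All subgraphs below are induced. A maximal independent set remains maximal in any subgraph that contains it.

A subgraph $G$ is {\em $\rho$-separated} if $d(x,y)\ge\rho$ for all its left vertices $x$ and right vertices $y$. For such a graph let $U(v)$ be the union of the intervals $[v,v']$, over the vertices $v'$ of the other side with $d(v,v')=\rho$, and put
\[
u(v)=2^{-\rho}|U(v)|,\qquad U(G)=\bigcup_vU(v).
\]
We call $G$ {\em tight} if it is $r$-separated, and then these symbols refer to $\rho=r$. The {\em volume} of $Z\subseteq V$ is $\vol(Z)=2^{-r}|Z|$.

\medskip
\noindent{\em Proof of Theorem \ref{main}}:
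We begin with the lower bound. Write $X=\{0,1\}^{r+2}\times\{0,1\}^{t-2}$, let $e_i$ be the unit vectors of the first factor, and put $q=\min\{r+2,\lfloor m/2^t\rfloor\}$. For a map $\phi:\{0,1\}^{t-2}\to\{1,\dots,q\}$, let $h_\phi$ be $-1$ exactly at the points $(\bar e_{\phi(a)},a)$. Each of these has a positive neighbor, so $W(h_\phi)=W_+(h_\phi)$. The distance from $(e_i,a)$ to $(\bar e_j,b)$ is $r+d(a,b)$ if $i\ne j$ and $r+2+d(a,b)$ if $i=j$. Therefore
\[
(e_i,a)\in W(h_\phi)\iff i=\phi(a).
\]
So the trace of $W(h_\phi)$ on $P_0=\{(e_i,a):i\le q\}$ has $2^{t-2}\ge\ell$ points and determines $\phi$. Moreover $W(h_\phi)$ lies within distance $t-1$ of the antipode of each negative point. One of these antipodes has weight one, so $W(h_\phi)$ lies within distance $t$ of the origin.

Take any set $\Lambda\subseteq X$ of $\lfloor m/|P_0|\rfloor$ vectors, and a set $P$ of $m$ points that contains $P_0+v$ for all $v\in\Lambda$. For $v\in\Lambda$ the translate $W(h_\phi)+v$ is a wide region. By (\ref{ball}), its trace on $P$ leaves at most $(r+2)^t$ possibilities for $v$, and the trace and $v$ together determine $\phi$. Distinct traces with at least $\ell$ points give distinct dichotomies of the collection of all $\ell$-subsets of $P$. Hence
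\begin{equation}\label{lower}
\Gamma_{\mH'_r}(m)\ge\Big\lfloor\frac{m}{q2^{t-2}}\Big\rfloor\,q^{2^{t-2}}(r+2)^{-t},
\end{equation}
and the same bound holds for the other two counts. This is the required lower bound.

For the upper bound it suffices to count the pairs $(W_+(h)\cap P,\,W_-(h)\cap P)$ for a given set $P$ of $m$ points. We first record the properties of separated graphs.

\begin{claim}\label{basic}
Let $G$ be $\rho$-separated, with $\rho\ge3$, and let $L\ge1$.
\begin{itemize}
\item[(a)] If $x$ is a left vertex, $y$ is a right vertex and $z\in U(x)\cap U(y)$, then $d(x,y)=\rho$ and $z\in[x,y]$.
\item[(b)] If $u(v)\le L$, then at most $\Delta=(\rho+1)^{2+\log L}$ vertices of the other side are at distance $\rho$ from $v$.
\item[(c)] If $u(v)\le L$ for all $v$, then at most $2^{N-\rho}\Delta^2$ left--right pairs are at distance $\rho$.
\end{itemize}
\end{claim}

\pf (a) Let $z\in[x,y']\cap[x',y]$, where both intervals have dimension $\rho$. The numbers $d(x,z)+d(z,y)$ and $d(x',z)+d(z,y')$ are at least $\rho$ and add up to $2\rho$. So both equal $\rho$.

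(b) The sets $v+v'$ in question have size $\rho$, and they have $|U(v)|$ subsets in all. Put $k=2+\lfloor\log L\rfloor$. If $k>\rho$, their number is at most $L2^\rho\le4^k\le\Delta$. If $k\le\rho$, it is less than $\binom{\rho+k}{k}\le\Delta$, since otherwise the Kruskal--Katona theorem gives
\[
|U(v)|\ge\sum_{j\le\rho}\binom{\rho+k}{j}\ge2^{\rho+k-1}>L2^\rho .
\]

(c) By (a) and (b), each point of $V$ lies in the intervals of at most $\Delta^2$ such pairs. \eop

The next two procedures take a graph $G$ and an independent set $I$ of $G$. Each returns a subgraph that still contains $I$ and depends on only a little information about $I$.

\medskip
\noindent{\bf Procedure Cut}: {\em Let $Z\subseteq V$, and suppose that the left part of $I$ is not empty. For each $z\in Z$ record its distance $\delta_z$ from the left part of $I$. Delete the left vertices $x$ with $d(z,x)<\delta_z$ and the right vertices $y$ with $d(z,y)+\delta_z\le r$.}

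\medskip
\noindent No edge $xy$ with $d(x,z)+d(z,y)\le r$ for some $z\in Z$ survives this procedure.

\medskip
\noindent{\bf Procedure Thin}: {\em Let $G$ be $\rho$-separated, with $\rho\le r$, and let $L\ge1$. Go through the vertices in a fixed order, acting only when the vertex $v$ is still present and has $u(v)>L$ in the current graph. If $v\notin I$, delete $v$. If $v\in I$, record $v$ and delete its neighbors.}

\medskip
\noindent In the output all vertices have $u(v)\le L$, and the output is determined by $G$ and the set of recorded vertices. By Claim \ref{basic}(a), deleting the neighbors of $v$ removes all of $U(v)$ from $U(G)$. So at most $2^{N-\rho}/L$ vertices are recorded.

\begin{claim}\label{cont}
For each left vertex $a$ there is a family $\mG_a$ of tight graphs, with $\log|\mG_a|$ negligible, such that every maximal independent set of $\mathbb G$ that contains $a$ lies in a member of $\mG_a$. In each member, $u(v)\le\sqrt T$ for all $v$.
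\end{claim}

\pf Only one maximal independent set has no right vertex, and it spans a tight graph with no edges. For any other $I$ containing $a$ we build a graph in five stages. The {\em cost} of a stage is the logarithm of its number of outcomes, given the earlier stages.

Two observations are needed. First, $M$ subsets of $V$, each of density at least $p$, can all be met by a set of at most
\begin{equation}\label{hit}
1+p^{-1}\big(1+\ln(1+pM)\big)
\end{equation}
points. Indeed, $\lceil p^{-1}\ln(1+pM)\rceil$ random points miss at most $1/p$ of the subsets on average, and we add one point for each subset missed.

Second, if $d(x,y)=r-2s$, then the set of $z$ with $d(x,z)+d(z,y)\le r$ has density $p_s=\Pr(\xi\le s)$, where $\xi$ is binomial with parameters $T+2s$ and $\frac12$. We have
\[
p_{s+1}-p_s=\tfrac14\big(\Pr(\xi=s+1)-\Pr(\xi=s)\big)\ge0 .
\]
So $p_1\ge T2^{-T-2}$, and $p_s\ge p_2\ge T^22^{-T-5}$ for $s\ge2$.

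\begin{enumerate}
\item Choose a right vertex $b\in I$ and delete the neighbors of $a$ and $b$. All remaining right vertices, including $b$, are within distance $T$ of $\bar a$, and all remaining left vertices are within distance $T$ of $\bar b$. By (\ref{ball}) the cost is $O(T\log r)$, and each side now has at most $(r+2)^T$ vertices. From here on each number $\delta_z$ has at most $2T+1$ possible values.

\item Apply Cut so as to destroy all edges of length at most $r-4$. By (\ref{hit}) a set $Z$ of size $O(2^TT^{-1}\log r)$, depending only on the current graph, is enough. The cost is $O(|Z|\log T)$. The graph is now $(r-2)$-separated.

\item Apply Thin with $\rho=r-2$ and $L=T^2$. It records $O(2^T/T^2)$ vertices, so the cost is $O(2^TT^{-1}\log r)$. By Claim \ref{basic}(c), at most $2^Tr^{O(\log T)}$ edges of length $r-2$ remain.

\item Apply Cut so as to destroy these edges. Now (\ref{hit}) gives a set $Z$ of size $O(2^TT^{-1}\log T\log r)$, and the cost is $O(|Z|\log T)$. The graph is now tight.

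\item Apply Thin with $\rho=r$ and $L=T^2$, at the same cost as in stage 3. At most $2^Tr^{O(\log T)}$ non-isolated vertices remain. Apply Thin again with $L=\sqrt T$. It records at most $2^T/\sqrt T$ of those vertices, so its cost is $O(2^TT^{-1/2}\log T\log r)$.
\end{enumerate}
All the costs are negligible. \eop

The constant $\frac14$ comes from the next claim. The weight $\psi$ will later save a factor of two.

\begin{claim}\label{count}
For every $\eps\in(0,1)$ there are $r_0$ and $\eta>0$ with the following property. Let $r\ge r_0$ and let $G$ be a tight graph with $p$ left vertices. Let $\psi:V\to[\eps,1]$ have mean at least $1-\eta$ on $[x,y]$ for every edge $xy$ of $G$, and put $\mu(Z)=2^{-r}\sum_{z\in Z}\psi(z)$. Then
\begin{itemize}
\item[(i)] $\mis(G)\le\big(r^{1/4}r^\eps\big)^{\mu(U(G))}$;
\item[(ii)] $\mis(G)\le e^{p/\kappa}\big(\kappa^{1/4}r^\eps\big)^{\mu(U(G))}$ for every real $\kappa\in[1,r]$.
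\end{itemize}
\end{claim}

\pf Suppose that one of the two assertions fails for some $\eps$. Then it has a sequence of counterexamples with $r\to\infty$ and $\eta\to0$. The hypotheses pass to subgraphs, so we take each $G$ to be minimal. It has at least one edge. Put $\kappa=r$ in case (i), and in both cases put $\lambda=\kappa^{1/4}r^\eps$. Let $I$ be a uniformly random maximal independent set of $G$.

To avoid a hierarchy of constants, fix a non-principal ultrafilter on the indices of the sequence. A vertex, coordinate, set or event now means a sequence of such objects, one for each index. A relation between them holds if it holds on a set of indices in the ultrafilter, and $o(\cdot)$ and $O(\cdot)$ are taken along the ultrafilter. A set of coordinates is {\em finite} if its size is $O(1)$. An event holds {\em almost surely} if its probability is $1-o(1)$. An estimate proved for each vertex of a given set holds uniformly on that set, because it applies to the worst vertex at each index.

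\medskip
\noindent{\em Step 1: tests.}
Let $\Phi(G)$ be the right side of the inequality that fails. By minimality, $I$ lies in a given subgraph $G'$ with probability at most $\Phi(G')/\Phi(G)$.

A {\em test} is a pair $(Z_0,Z_1)$ of subsets of $U(G)$, and its {\em gain} is $\mu(Z_0\cup Z_1)$. We say that $I$ {\em passes} it if $U(x)\cap Z_0=\emptyset$ for all left $x\in I$ and $U(y)\cap Z_1=\emptyset$ for all right $y\in I$. If $I$ passes several tests, it passes their union. Deleting the vertices that a test forbids removes $Z_0\cup Z_1$ from $U(G)$. Hence
\begin{equation}\label{test}
\Pr\big(I\text{ passes }(Z_0,Z_1)\big)\le\lambda^{-\mu(Z_0\cup Z_1)} .
\end{equation}

By Claim \ref{basic}(a), $U(x)$ and $U(y)$ are disjoint when $x\in I$ is left and $y\in I$ is right. So $I$ passes $(\emptyset,U(x))$ if $x\in I$, and $(U(y),\emptyset)$ if $y\in I$. With $g(v)=\mu(U(v))$ we get
\begin{equation}\label{vert}
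\Pr(v\in I)\le\lambda^{-g(v)},\qquad\Pr(x,y\in I)\le\lambda^{-g(x)-g(y)} .
\end{equation}
In case (ii), if we also require $I$ to avoid $j$ given left vertices, these bounds are multiplied by $e^{-j/\kappa}$. Finally, (\ref{test}) and Claim \ref{basic}(a) give the following.
\begin{itemize}
\item[(A)] If $Z\subseteq U(v)$ has volume bounded away from zero, then almost surely $I$ contains a neighbor $v'$ of $v$ such that $[v,v']$ meets $Z$.
\end{itemize}

\noindent{\em Step 2: the shape of $U(v)$.}
The {\em direction sets} at $v$ are the $r$-sets $v+v'$, where $v'$ is a neighbor of $v$. Let $D$ be a set of $r+k$ coordinates, where $k\ge0$ is a fixed integer, called the {\em excess} of $D$. We say that $D$ is {\em full} at $v$ if for every finite $F$ there is a direction set $J\subseteq D$ with $(D\setminus J)\cap F=\emptyset$. The {\em cube} of $D$ is $\{v+K:K\subseteq D\}$, and it has volume $2^k$.

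If $D$ is full, then for any fixed $j$ there are $j$ direction sets in $D$ with pairwise disjoint complements in $D$. Their intervals cover a fraction $1-(1-2^{-k})^j$ of the cube. Since $j$ is arbitrary and $\eta\to0$, we obtain:
\begin{itemize}
\item[(B)] The cube of a full set lies in $U(v)$ up to volume $o(1)$, and on its subsets $\mu$ and $\vol$ differ by $o(1)$.
\end{itemize}
Call $v$ {\em bounded} if it is not isolated and $u(v)=O(1)$. As $\eps u\le g\le u$, the last condition is the same as $g(v)=O(1)$.
\begin{itemize}
\item[(C)] A bounded vertex has finitely many maximal full sets, and each of its direction sets lies in one of them.
\end{itemize}
Indeed, direction sets are full, and (B) bounds the excess of a full set. So each direction set lies in a maximal full set. Suppose that $D_1,D_2,\dots$ are infinitely many distinct maximal full sets, which we may take to be of the same size. If $D_i+D_j$ is not finite, their cubes meet in volume $o(1)$. By (B) we may therefore pass to a subsequence in which all the sets $D_i+D_j$ are finite.

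If $D_j\not\subseteq D_1\cup\dots\cup D_{j-1}$, then half of its cube lies outside the earlier cubes. By (B) this happens only finitely often. So a union $D^*$ of finitely many $D_j$ contains them all, and the sets $D^*\setminus D_j$ are distinct finite sets of one size. Infinitely many of them form a sunflower, with kernel $K$ say. Then $D=D^*\setminus K$ properly contains the corresponding $D_j$, and the sets $D\setminus D_j$ are pairwise disjoint. Given a finite $F$, choose $j$ such that $D\setminus D_j$ avoids $F$, and then a direction set $J\subseteq D_j$ such that $D_j\setminus J$ avoids $F$. This shows that $D$ is full, contrary to the maximality of $D_j$, and proves (C).

\begin{itemize}
\item[(D)] If $D$ is a maximal full set at a bounded vertex $v$, then almost surely $I$ contains a neighbor $v'$ with $v+v'\subseteq D$.
\end{itemize}
To see this, choose a coordinate in $D\setminus D'$ for each of the other maximal full sets $D'$. Let $Z$ consist of the points $v+K\in U(v)$ such that $K\subseteq D$ contains all the chosen coordinates. By (B) and (C) its volume is bounded away from zero. The neighbor given by (A) has its direction set in no $D'$, and hence in $D$.

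By (\ref{vert}), no given non-isolated vertex is almost surely in $I$. So (D) shows that a maximal full set at a bounded vertex has excess at least one. Consequently
\begin{equation}\label{two}
g(v)\ge2-o(1)\quad\text{for every non-isolated }v.
\end{equation}

\noindent{\em Step 3: the contradiction in case (ii).}
Note that $\lambda^{4-\eps}\ge\kappa r^{2\eps}$. List the left vertices with $g\ge4-\eps$. Considering the first of them that lies in $I$, we see that $I$ contains one with probability at most
\[
\sum_{j\ge0}e^{-j/\kappa}\lambda^{-(4-\eps)}\le2r^{-2\eps}.
\]
By (A), $I$ almost surely contains a non-isolated left vertex. So there is such a vertex $x_0$ with $g(x_0)<4-\eps$. Let $D$ be a maximal full set at $x_0$. Its excess is one, so the neighbors of $x_0$ in its cube have the form $y_i=x_0+(D\setminus\{i\})$ with $i\in D$. By (D), almost surely some $y_i$ is in $I$. Since $\Pr(y_i\in I)\le e^{-\deg(y_i)/\kappa}$, one of these vertices, say $y^*=y_{i^*}$, has degree at most $2\kappa\log r$.

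Call a neighbor $x$ of $y^*$ {\em near} if $d(x,x_0)\le4\log r$. The set $[x,y^*]\cap[x_0,y^*]$ has volume $2^{-d(x,x_0)/2}$. So the intervals $[x,y^*]$ of the neighbors that are not near cover only $o(1)$ of $[x_0,y^*]$. Applying (A) to the rest, we find that almost surely $I$ contains a near neighbor $x$.

Let $i\in D\setminus\{i^*\}$ and $i\notin x+x_0$. Then $i\in x+y^*$, and as $y_i=y^*+\{i,i^*\}$ we have $d(x,y_i)\le r$. Thus if $x$ and $y_i$ are both in $I$, then $i\in x+x_0$. So almost surely $I$ contains one of at most $8\kappa\log^2r$ given pairs $(x,y_i)$. By (\ref{vert}) and (\ref{two}) this has probability at most $8r^{-2\eps}\log^2r=o(1)$, a contradiction.

\medskip
\noindent{\em Step 4: a local model in case (i).}
Now $\lambda=r^{1/4+\eps}$, and (\ref{test}) gives the following rule.
\begin{itemize}
\item[(E)] Let $c\ge1$ be a fixed integer. Given $O(r^c)$ tests, each of gain at least $4c-\eps$, almost surely $I$ passes none of them.
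\end{itemize}

There is a bounded vertex. Indeed, let $v$ be a non-isolated vertex for which $L=u(v)$ is least. The set $I$ contains $v$ or a neighbor of $v$. So Claim \ref{basic}(b) and (\ref{vert}) give $1\le2(r+1)^{2+\log L}r^{-\eps L/4}$, whence $L=O(1)$.

Let $k\ge1$ be the least excess of a maximal full set at a bounded vertex. Call a non-isolated vertex {\em small} if $g(v)<4k-\eps$. Since $4k\le2^{k+1}$, every maximal full set at a small vertex has excess exactly $k$. A set of excess $k$ contains $O(r^k)$ direction sets. So by (D) and (E), a bounded vertex with a maximal full set of excess $k$ has a small neighbor. Using this twice, we find an edge $x_0y_0$ with both ends small. By (B) we have $2^k<4k$, so $k\le3$.

Let $J_0=x_0+y_0$. Choose maximal full sets $J_0\cup A_0$ at $y_0$ and $J_0\cup B_0$ at $x_0$, where $A_0$ and $B_0$ are $k$-sets outside $J_0$. They are disjoint. For if $i$ belonged to both, then by (B) the translate of $[x_0,y_0]$ in direction $i$ would meet $U(x_0)\cap U(y_0)$, contrary to Claim \ref{basic}(a).

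Put $E=J_0\cup A_0\cup B_0$. Only distances matter in this claim, so we may translate $V$ to make $x_0=A_0$ and $y_0=E\setminus B_0$. Let $Q$ be the cube of all subsets of $E$, which has volume $4^k$. For $K\subseteq E$ put
\[
Q^1_K=\{z\in Q:K\subseteq z\},\qquad Q^0_K=\{z\in Q:K\cap z=\emptyset\}.
\]
For $k$-sets $A,B\subseteq E$ write $x_A$ for the left vertex $A$ and $y_B$ for the right vertex $E\setminus B$, when these belong to $G$. Then
\[
d(x_A,y_B)=r+2|A\cap B| .
\]
The fullness of our two sets shows that for every finite $F$ there are vertices $x_A$ and $y_B$ with $A$ and $B$ avoiding $F$. Hence $E\setminus A$ is full at each vertex $x_A$, with cube $Q^1_A$, and $E\setminus B$ is full at each vertex $y_B$, with cube $Q^0_B$. Finitely many cubes $Q^1_A$ with disjoint $A$ cover as much of $Q$ as we wish. So $\mu$ and $\vol$ differ by $o(1)$ on subsets of $Q$.

Define the random families
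\[
\mA=\{A:x_A\in I\},\qquad\mB=\{B:y_B\in I\}.
\]
Every member of $\mA$ meets every member of $\mB$. Furthermore:
\begin{itemize}
\item[(F)] For any given finite $F$, almost surely $\mA$ and $\mB$ are non-empty, and all their members avoid $F$ and correspond to small vertices.
\end{itemize}
Here non-emptiness follows from (D) and smallness from (E). Only $O(r^{k-1})$ of the $k$-subsets of $E$ meet $F$, and their vertices have $g\ge2^k-o(1)$. As $2^k\ge4(k-1)$, they are excluded by (E) if $k\ge2$, and by (\ref{vert}) if $k=1$.

Call $x_A$ {\em plain} if all its neighbors have the form $y_B$. If $x_A$ is small and not plain, it has a maximal full set besides $E\setminus A$. The two cubes share at most half their volume, so
\begin{equation}\label{nonplain}
g(x_A)\ge3\cdot2^{k-1}-o(1).
\end{equation}
Call the left side {\em regular} if every finite $F$ is avoided by some $A$ with $x_A$ plain. If the left side is not regular, then by (F) almost surely (\ref{nonplain}) holds for all $A\in\mA$.

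Suppose that the left side is regular. Fix finitely many plain vertices $x_A$, with pairwise disjoint sets $A$, such that the union $R_1$ of their sets $U(x_A)$ has $\vol(Q\setminus R_1)<\eps/4$. Let $z\in R_1\cap U(y)$ for a right vertex $y\in I$. By Claim \ref{basic}(a), $y$ is adjacent to one of the chosen $x_A$ and $z\in[x_A,y]$. So $y=y_B$ for some $B\in\mB$, and $z\cap B=\emptyset$. Call $K\subseteq E$ a {\em transversal} of a family if it meets every member. We have shown:
\begin{itemize}
\item[(G)] If the left side is regular and $K$ is a transversal of $\mB$, then $I$ passes $(\emptyset,R_1\cap Q^1_K)$.
\end{itemize}
All this applies symmetrically to the right side. If it is regular, there is a set $R_0$ with $\vol(Q\setminus R_0)<\eps/4$ such that $I$ passes $(R_0\cap Q^0_K,\emptyset)$ for every transversal $K$ of $\mA$.

\medskip
\noindent{\em Step 5: the contradiction in case (i).}
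For each value of $k$ we show that (E) is violated.

\smallskip
\noindent{\em The case $k=1$.} Almost surely $\mA$ and $\mB$ contain the same singleton $A$. There are $O(r)$ choices for it, and the test $(U(y_A),U(x_A))$ has gain at least $4-o(1)$. This contradicts (E).

\smallskip
\noindent{\em The case $k=2$.} We first show that almost surely no two members of $\mA$ are disjoint. By (F) we can fix finitely many small vertices $x_j=x_{A_j}$, with pairwise disjoint sets $A_j$, such that $R=\bigcup_jU(x_j)$ has $\mu(R)>16-\eps$. Each maximal full set $D$ at $x_j$ differs from $E\setminus A_j$ by a finite set, since otherwise $g(x_j)\ge8-o(1)$. So there is a finite $F$ with $E\setminus F\subseteq D$ for all these $j$ and $D$.

Suppose that $A,A'\in\mA$ are disjoint and avoid $F$. Let $Y$ be the set of vertices of $I$ adjacent to some $x_j$. Each $y\in Y$ has the form $x_j+(D\setminus K)$, with $D$ as above, $K\subseteq D$ and $|K|=2$. If $K$ missed $A$, we would have $A\subseteq D\setminus K$, and so
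\[
d(x_A,y)=|A_j+A+(D\setminus K)|\le2+(r-2)=r .
\]
This is impossible, as both vertices are in $I$. So $K$ meets $A$, and likewise $A'$, and therefore $K\subseteq A\cup A'$.

It follows that there are only $O(r^4)$ possibilities for the whole set $Y$. Put $Z_0=\bigcup_{y\in Y}U(y)$. By Claim \ref{basic}(a), $I$ passes $(Z_0,R\setminus Z_0)$, and this test has gain more than $16-\eps$. By (E) and (F), almost surely no such $A,A'$ exist. By symmetry, almost surely no two members of $\mB$ are disjoint.

Suppose now that the left side is regular. Almost surely there is a set $B\in\mB$, and it is a transversal of $\mB$. By (G), $I$ passes $(U(y_B),R_1\cap Q^1_B)$. There are $O(r^2)$ such tests, each of gain at least $8-\eps$, contrary to (E). The same argument applies if the right side is regular.

If neither side is regular, take $A\in\mA$ and $B\in\mB$. They intersect, so there are $O(r^3)$ choices for the pair. By (\ref{nonplain}), almost surely the test $(U(y_B),U(x_A))$ has gain at least $12-o(1)$. Again this contradicts (E).

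\smallskip
\noindent{\em The case $k=3$.} A small vertex cannot satisfy (\ref{nonplain}), so both sides are regular. Suppose that $\mA$ and $\mB$ are non-empty. We shall find a set $H\subseteq E$ with $1\le|H|\le9$, together with cubes $Q^1_K$ for transversals $K\subseteq H$ of $\mB$ and cubes $Q^0_K$ for transversals $K\subseteq H$ of $\mA$, whose union has volume at least $4|H|$. By (G), $I$ then passes a test of gain at least $4|H|-\eps$. Only $O(r^c)$ such tests have $|H|=c$, so this will contradict (E). Recall that $Q^0_K$ and $Q^1_K$ have volume $2^{6-|K|}$.

If some $B\in\mB$ is a transversal of $\mB$, take $H=B$. The cubes $Q^0_B$ and $Q^1_B$ have total volume $16\ge12$. If $\mA$ has a transversal $H$ of size two, then $Q^0_H$ has volume $16\ge8$.

Otherwise there are disjoint $B,B'\in\mB$. Join $i\in B$ to $i'\in B'$ if some member of $\mA$ contains both. Every member of $\mA$ contains such a pair, so this bipartite graph has no vertex cover of size two. By K\"onig's theorem it has a perfect matching. Let $A_1,A_2,A_3\in\mA$ contain the three matched pairs, and put
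\[
H=B\cup B'\cup A_1\cup A_2\cup A_3,\qquad|H|=6+s,\quad0\le s\le3 .
\]
The set $Q^0_B\cup Q^0_{B'}$ has volume $15$ and is disjoint from the cubes $Q^1_{A_j}$. So we need these three cubes to cover volume at least $9+4s$. Each has volume $8$, and two of them meet in volume $2^{6-|A_i\cup A_j|}$.
\begin{itemize}
\item If $s=0$, then $|A_1\cup A_2|\ge4$, which gives at least $16-4=12\ge9$.
\item If $s=1$, then $|A_i\cup A_j|\ge5$ for some pair, which gives at least $16-2=14\ge13$.
\item If $s=2$, then $|A_i\cup A_j|\ge5$ for all pairs, which gives at least $24-6=18\ge17$.
\item If $s=3$, then the $A_j$ are disjoint, which gives at least $24-3=21$.
\end{itemize}
This proves Claim \ref{count}. \eop

We can now count the pairs $(W_+(h)\cap P,\,W_-(h)\cap P)$. We attach to each $h$ two tight graphs $G_+$ and $G_-$. If $W_\pm(h)\cap P$ is empty, let $G_\pm$ be the empty graph. Otherwise choose a point $a$ in it and a member of $\mG_a$ that contains $I_\pm(h)$, and delete the left vertices outside $P$.

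Suppose that both traces are non-empty. The two wide regions are at distance more than $2r$, so $n>2r$ and $\log m\le n\le2t$ is negligible. In this case we also record the set
\[
W^*=\{x\in X:d(x,W_+(h))>2r\}\supseteq W_-(h).
\]
It is the complement of a union of balls of radius $2r$. By the Alon--Jin--Sudakov theorem and the Sauer--Shelah lemma it has at most $(e4^r)^{2^{t-r}}$ possible values, and the logarithm of this number is negligible. Delete from $G_-$ the left vertices outside $W^*$, and from $G_+$ the left vertices within distance $2r$ of $W^*$ in $X$.

By Claim \ref{cont}, the logarithm of the total number of pairs $(G_+,G_-)$ is at most $\log m$ plus a negligible quantity. In each pair the two left sides are at distance more than $2r$. The trace $W_\pm(h)\cap P$ is the set of left vertices of $G_\pm$ with no neighbor in $I_\pm(h)$, so it is the left part of a maximal independent set of $G_\pm$. It remains to bound $\mis(G_+)\mis(G_-)$.

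The sets $U(G_+)$ and $U(G_-)$ are disjoint. Let $U$ be their union, and let $b(z)$ be the number of points outside $U$ at distance one from $z$. Fix $\eps\in(0,1)$ and put
\[
\psi(z)=\max\{\eps,\min\{1,b(z)/T\}\}.
\]
Since $U$ is a union of subcubes of codimension $T$, Amano's theorem gives $\sum_{z\in U}b(z)\le T2^{N-1}$. Hence
\begin{equation}\label{half}
\mu(U(G_+))+\mu(U(G_-))=\mu(U)\le2^{-r}\big(2^{N-1}+\eps2^N\big)=(1+2\eps)2^t .
\end{equation}

We check the hypothesis of Claim \ref{count} for an edge $xy$ of $G_+$; the case of $G_-$ is the same. Consider the $T2^r$ distinct points $z'=z+\{i\}$ with $z\in[x,y]$ and $i\notin x+y$. Suppose that $z'\in[x',y']$ for an edge $x'y'$ of $G_+$. The numbers
\[
d(x,z')+d(z',y')\quad\text{and}\quad d(x',z')+d(z',y)
\]
are at least $r$, have the parity of $r$, and add up to $2r+2$. So one of them equals $r$, and $z'\in U(x)\cup U(y)$. By Claim \ref{cont}, at most $2\sqrt T\,2^r$ of our points are of this kind. If instead $z'\in U(G_-)$, then $d(x,z')>r$, which forces $z=y$. At most $T$ points are of that kind. Thus the mean of $\psi$ on $[x,y]$ is at least $1-2/\sqrt T-2^{-r}$, and Claim \ref{count} applies once $r$ and $t$ are large.

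Put $\kappa=\min\{r,m/2^t\}$. We use part (i) of the claim if $\kappa=r$. Otherwise we use part (ii), in which $p/\kappa\le2^t$. With (\ref{half}), both give
\[
\log\big(\mis(G_+)\mis(G_-)\big)\le(1+2\eps)\,2^t\big(\tfrac14\log\kappa+\eps\log r\big)+O(2^t).
\]
As $\eps$ is arbitrary, the logarithm of the number of pairs of traces on $P$ is at most
\[
\log m+2^{t-2}\log\kappa+o(2^t\log r).
\]
Together with (\ref{lower}), this establishes the theorem. \eop

\end{document}
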